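# Finite-Window Lower Bounds for Nonlinear Filtering with Finitely Correlated Noise: Exponential Accuracy and Impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive error bounds for filtering with finitely correlated noise have been derived by treating the noise as a Markov chain of finite order. We study when finite windows of the noise law can support such a bound. Let the noise be an arbitrary $m$-dependent sequence with bounded fourth moments plus an independent white Gaussian component. If that component is nonsingular, however weak, then the first $k$ noise terms are within $O(k\rho^L)$ in total variation, with $\rho<1$, of the Markov chain built from windows of length $L$. This gives a rigorous posterior Cramér-Rao recursion for nonlinear systems with additive noise and bounded derivatives. For detectable linear systems we allow a singular white component and prove a dichotomy for $m\ge2$. If a rank condition holds on the unit circle, windows determine the optimal filtering error to within $O(\rho^L)$, uniformly in time. Otherwise the worst-case uncertainty does not decrease to zero with $L$. When the rank drops at $\lambda=1$, this failure occurs even for stationary one-dependent noise in steady state. Finally, for linear systems whose whole state is measured, we construct a stationary one-dependent noise that is white Gaussian on every window of a prescribed length, yet permits arbitrarily small filtering error.

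**Keywords:** nonlinear filtering; finitely dependent noise; posterior Cramér-Rao bounds; Markov approximation; target tracking

## 1 Introduction

Correlated noise is common in tracking and navigation. Maneuvers persist over several scans, fast sampling correlates measurement errors, and one disturbance may act on both the plant and the sensor [1]. Often little is known about the dependence except that it ends after finitely many steps. A designer then needs a lower bound on the filtering error that uses only short stretches of the noise law.

The standard tool is the posterior Cramér-Rao bound (PCRB) of Van Trees [2], which was made recursive for white noise in [3, 4]. Colored noise with a known state-space model can be absorbed into the state [1], and Kalman filtering with finitely correlated noise is treated in [5]. A general finitely dependent sequence, however, need not even be a nonlinear moving average of independent variables [6, 7]. Wang and Shen [8] proposed a unified PCRB recursion for finitely correlated noise by truncating the conditional densities after finitely many steps. They present it as an approximation and give no error estimate. The truncation is not exact even for a scalar Gaussian moving average. It is therefore unclear whether the recursion is a lower bound, whether a longer window repairs it, and whether any other finite-window method can succeed.

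Known results on forgetting do not answer these questions. Those of [9, 10] concern Markov signals under Doeblin, drift or Dobrushin conditions. Leon and Kara [11] allow noise of infinite Markov order, but assume that its transition kernel forgets exponentially. Without mixing assumptions, [12, 13] bound the loss from a prediction window of length $L$ by a multiple of $1/L$, and [13] obtains an exponential rate for linear Gaussian systems. The direct contraction argument fails for unbounded noise, because a Gaussian channel under moment constraints has contraction coefficient one [14].

We write the noise as a finitely dependent part with bounded fourth moments plus an independent white Gaussian part, and prove three things.

1. A nonsingular white part makes every such noise exponentially close to a Markov chain (Theorem 3.1). The dependent part needs no stationarity, density or state-space model. This yields bounds for nonlinear systems whose errors are exponentially small in the window length, with a prefactor depending on the horizon (Corollary 3.2 and Theorem 3.3).
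2. For detectable linear systems and dependence range at least two, a rank test on the white part decides between two extremes. Windows determine the optimal error exponentially well, uniformly in time, or a fixed gap remains for every window length (Theorem 3.4).
3. If no white part is assumed, the only valid finite-window lower bound can be zero, even for a linear system and stationary noise with smooth densities (Theorem 3.6).

The main step is Lemma 6.1. As in Doeblin's argument, it separates past from future by erasing a block of observations. In place of a minorization, it averages the likelihood ratio of the erasure over its location, a device familiar from signal detection [15]. The counterexamples use the hidden-parity mechanism of Kaijser [16], parity checks invisible to small sets of coordinates [17], and the embedding of messages in low-order digits [18].

Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to two tracking models. Section 5 concludes. The proofs are collected in the Appendix.

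## 2 Preliminaries

### 2.1 Problem Formulation

For $k\ge1$, let
$$x_k=f_k(x_{k-1},w_k),\qquad z_k=h_k(x_k,v_k),\tag{1}$$
where $x_k\in\mathbb R^r$, $z_k\in\mathbb R^q$, and $f_k,h_k$ are measurable. The initial state is $N(0,\Sigma_0)$ with $\Sigma_0>0$ and is independent of the noise $\xi_k=(w_k,v_k)\in\mathbb R^d$. We write $\xi_{i:j}=(\xi_i,\dots,\xi_j)$, omitting terms before the initial time. The optimal filtering error is
$$M_k=E\,|x_k-E[x_k\mid z_{1:k}]|^2 .$$

A sequence $u$ is *$m$-dependent* if $(u_j)_{j\le k}$ and $(u_j)_{j>k+m}$ are independent for every $k$. This is the usual joint form of the pairwise definition in [8], and both examples there satisfy it. For $m\ge1$ and $K>0$, let $\mathcal U(m,K)$ be the class of all $m$-dependent sequences in $\mathbb R^d$ with $\sup_kE|u_k|^4\le K^2$. Our noise model is
$$\xi_k=u_k+Bn_k,\qquad u\in\mathcal U(m,K),\tag{2}$$
where the $n_k$ are independent standard normal vectors, independent of $u$. It includes auto-correlation of both noises and cross-correlation between them. If $BB^T\ge\sigma^2I$ with $\sigma>0$, we may move the excess into $u$, enlarge $K$, and take $B=\sigma I$.

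Two noises have the *same $L$-windows* if their laws on $\{j+1,\dots,j+L\}$ agree for every $j$. For a fixed system and fixed $B$, define
$$\delta_k(L)=\sup\big\{|M_k(u)-M_k(u')|:\ u,u'\in\mathcal U(m,K)\text{ have the same }L\text{-windows}\big\}.$$
The best lower bound that uses only $L$-windows is the infimum of $M_k$ over all noises consistent with them. Thus $\delta_k(L)$ is the worst-case slack of the best such bound.

When $B=\sigma I$, let $\mathsf P_k$ be the law of $\xi_{1:k}$. Its *Markov approximation* $\mathsf P_k^L$ has density
$$\prod_{t=1}^k p(\xi_t\mid\xi_{t-L+1:t-1}).$$
By induction on $t$, it has the same $L$-windows as $\mathsf P_k$. Expectation under this noise law is denoted by $E^L$.

We will also study the linear case
$$x_k=Fx_{k-1}+w_k,\qquad z_k=Hx_k+v_k,\qquad (F,H)\text{ detectable},\tag{3}$$
for which the optimal filter is in general still nonlinear. The pair $(F,HF)$ is also detectable. Placing the poles of its observable quotient at zero gives a gain $G$ such that $A=F-GHF$ is stable and $HFA^r=0$. Put
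$$\hat x_0=0,\quad y_k=z_k-HF\hat x_{k-1},\quad \hat x_k=F\hat x_{k-1}+Gy_k,\quad e_k=x_k-\hat x_k .$$
Then
$$e_k=Ae_{k-1}+(I-GH)w_k-Gv_k,\qquad y_k=HFe_{k-1}+Hw_k+v_k,\tag{4}$$
or equivalently
$$w_k=e_k-Fe_{k-1}+Gy_k,\qquad v_k=(I-HG)y_k-He_k .\tag{5}$$
Since $y_{1:k}$ and $z_{1:k}$ determine each other, $M_k=E|e_k-E[e_k\mid y_{1:k}]|^2$. For stationary noise indexed by $\mathbb Z$, we define the *steady-state error* through the stationary solution of (4):
$$M_\infty=E\,|e_0-E[e_0\mid y_j,\ j\le0]|^2 .$$

Throughout, $C,c>0$ and $\rho\in(0,1)$ are constants that may change from line to line. They never depend on $k$, on $L$, or on the choice of $u\in\mathcal U(m,K)$. Total variation distance, written $\mathrm{TV}$, takes values in $[0,1]$.

### 2.2 Posterior Cramér-Rao Bounds

Consider the additive form of (1),
$$x_k=f_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,\tag{6}$$
where $f_k,h_k$ are continuously differentiable with uniformly bounded derivatives. Let $X_k=x_{0:k}$, and let $p_k$ be the joint density of $(X_k,z_{1:k})$. Suppose that $p_k$ is positive and continuously differentiable in $X_k$, that $X_k$ has finite second moments, and that
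$$J(X_k)=E\big[\nabla_{X_k}\ln p_k\,(\nabla_{X_k}\ln p_k)^T\big]$$
is finite. The Van Trees inequality [2] states that the error matrix of every estimator of $X_k$ with finite mean-square error is at least $J(X_k)^{-1}$. The lower right $r\times r$ block of $J(X_k)^{-1}$, denoted by $J_k^{-1}$, is the PCRB for $x_k$. In particular, $M_k\ge\operatorname{tr}J_k^{-1}$.

## 3 Main results

The first result concerns the noise alone.

**Theorem 3.1.** *Let $B=\sigma I$ with $\sigma>0$, and put $\ell=10^9\,d\,m\exp(10^4mK/\sigma^2)$. For every $u\in\mathcal U(m,K)$ and all $k,L\ge1$,*
$$\mathrm{TV}(\mathsf P_k,\mathsf P_k^L)\le\varepsilon_{k,L}:=2(1+d+K/\sigma^2)\,k\,e^{-L/\ell}.$$
*The exponential dependence of $\ell$ on $mK/\sigma^2$ is necessary. If $L+1\le\frac14\exp(mK/(4\sigma^2))$, then some $u\in\mathcal U(m,K)$ has $\mathrm{TV}(\mathsf P_k,\mathsf P_k^L)\ge\frac14$ at $k=m(L+1)$.*

This transfers to filtering without any smoothness, stability or observability assumption.

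**Corollary 3.2.** *In the setting of Theorem 3.1, take any system (1), and let $M_k^L$ be its optimal error under $\mathsf P_k^L$. If $E|x_k|^4\le a$ and $E^L|x_k|^4\le a$, then*
$$\Big|\sqrt{M_k}-\sqrt{M_k^L}\Big|\le4\,(a\,\varepsilon_{k,L})^{1/4}.$$

If $a$ grows polynomially in $k$, a window of order $\log k$ therefore gives any fixed accuracy.

We next give the recursion. For the system (6), substitute $\xi_j=(x_j-f_j(x_{j-1}),\,z_j-h_j(x_j))$ and define
$$D_t=E^L\big[\nabla\ln p(\xi_t\mid\xi_{t-L+1:t-1})\,\nabla\ln p(\xi_t\mid\xi_{t-L+1:t-1})^T\big],$$
with the gradient taken in $x_{t-L:t}$. Given $\mu\ge0$, start from $S_0=\Sigma_0^{-1}+\mu I_r$ and form
$$T_t=\begin{pmatrix}S_{t-1}&0\\0&\mu I_r\end{pmatrix}+D_t,\qquad
S_t=\begin{cases}T_t,&t<L,\\ T_t^{22}-T_t^{21}(T_t^{11})^{-1}T_t^{12},&t\ge L,\end{cases}\tag{7}$$
where the first block of $T_t$ corresponds to $x_{t-L}$. Let $\Pi_k$ be the lower right $r\times r$ block of $S_k^{-1}$. For $\mu=0$, this is the Schur complement recursion of [4, 8] applied to the Markov approximation.

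**Theorem 3.3.** *Consider (6) with noise (2) and $B=\sigma I$, $\sigma>0$. There are $C$ and $\rho<1$, depending only on $d,m,K,\sigma$ and the bound on the derivatives, such that (7) with $\mu=C\sqrt k\,\rho^L$ gives*
$$\Pi_k\le J_k^{-1},\qquad\text{and hence}\qquad \operatorname{tr}\Pi_k\le M_k .$$
*If $J(X_k)\ge cI$, then also $J_k^{-1}\le(1+2\mu/c)\,\Pi_k$. For the linear system (3), one may take $\mu=C\rho^L$, and $J(X_k)\ge cI$ holds with $c$ independent of $k$ and $u$.*

For linear systems we can say exactly how much white noise is needed. Split $B$ into the rows $B_1$ that enter $w_k$ and the rows $B_2$ that enter $v_k$, and put
$$\mathcal R(\lambda)=\begin{pmatrix}I-\lambda^{-1}F&B_1\\-H&B_2\end{pmatrix}.$$

**Theorem 3.4.** *Consider (3) with noise (2) and an arbitrary matrix $B$.*

*(a) If $\mathcal R(\lambda)$ has full row rank for every $|\lambda|=1$, then*
$$\sup_k\delta_k(L)\le C\rho^L .$$
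*The same bound holds for $|M_\infty(u)-M_\infty(u')|$ when $u,u'\in\mathcal U(m,K)$ are stationary and have the same $L$-windows.*

*(b) If the rank drops at some $|\lambda|=1$ and $m\ge2$, then there is $c>0$ such that*
$$\delta_k(L)\ge c\qquad\text{for all }L\ge1\text{ and }k\ge L+2 .$$

*(c) If the rank drops at $\lambda=1$, there is $c>0$ with the following property. For every $L$ there are stationary $u,u'\in\mathcal U(1,K)$ with the same $L$-windows and $|M_\infty(u)-M_\infty(u')|\ge c$.*

**Remark 3.5.** Suppose that the white parts of the two noises are independent and that the measurement part is nonsingular. The rank condition then says that the white process noise excites every mode of $F$ on the unit circle. In general the condition requires $\operatorname{rank}B\ge q$. Thus, once added sensors make $q$ exceed $\operatorname{rank}B$, case (c) applies.

When no white part is assumed, the gap can be the entire Kalman error.

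**Theorem 3.6.** *Let $x_k=Fx_{k-1}+w_k$ and $z_k=x_k+v_k$, and let $Q,R>0$. For every $L\ge1$ and $\epsilon>0$ there is a stationary one-dependent noise $\xi$ such that:*

1. *any $L$ of the vectors $\xi_k$ are independent with law $N(0,\operatorname{diag}(Q,R))$;*
2. *each $\xi_{1:k}$ has a smooth positive density with finite Fisher information;*
3. *$M_k\le\epsilon$ for all $k\ge L+2$.*

**Remark 3.7.** For this noise the Markov approximation is white Gaussian, so (7) with $\mu=0$ returns the Kalman covariance. The trace of the true PCRB is at most $\epsilon$. More generally, take any lower bound that depends only on the system and the $L$-dimensional noise marginals, and that is valid for all smooth stationary one-dependent noises. At white Gaussian marginals it cannot be positive for $k\ge L+2$.

## 4 Examples

Both examples use the kinematic model $F=\begin{pmatrix}1&T\\0&1\end{pmatrix}$ with $T>0$.

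### 4.1 Example 1

In the first example of [8], $H=I$ and the noise has the form $\xi_k=\zeta_k+0.2\,\zeta_{k-1}$, where $\zeta$ is white Gaussian with a nonsingular covariance $\Sigma$. Comparing covariances shows that $\xi$ has the law of
$$\sqrt{0.2}\,(\zeta_k+\zeta_{k-1})+0.8\,\Sigma^{1/2}n_k .$$
Theorems 3.3 and 3.4(a) apply, and they still apply if the first term is replaced by any member of $\mathcal U(m,K)$. The white term has to be known from the physical model. By Theorem 3.6, the presence of such a term cannot be inferred from windows of a fixed length.

### 4.2 Example 2

Now measure position only, so that $H=(1\ \ 0)$, in white Gaussian noise. Let the process noise have no white part. The second row of $\mathcal R(1)$ vanishes, so Theorem 3.4(c) applies. In its proof, take $G=(1,1/T)^T$ and $p=(0,1)^T$. Then $HG=1$ and $Hp=0$, so by (5) the constructed sequence $u$ has no measurement component.

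Thus, for every $L$, there are two stationary one-dependent *process* noises with the same $L$-windows whose steady-state errors differ by a fixed amount. The measurement noise is white and independent of both.

Now add independent white acceleration noise, entering through $a(T^2/2,\,T)^T$ with any $a\neq0$. Then $\mathcal R(\lambda)$ has full row rank on the unit circle, and the difference is at most $C\rho^L$.

## 5 Conclusions

Finite correlation alone does not justify a finite-window lower bound. Under a fourth-moment assumption, a nonsingular white Gaussian component does, with an error exponentially small in the window length. For detectable linear systems and $m\ge2$, a rank test is necessary and sufficient for time-uniform accuracy, and no intermediate rate occurs.

The numerical constants are not optimized, and our estimates for nonlinear systems depend on the horizon. The noises in Theorem 3.4(b) are nonstationary. We have not determined what happens for stationary noise when the rank drops only at points $\lambda\ne1$.

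## 6 Appendix

Write $\|\cdot\|_p$ for the $L^p$ norm and $\varphi$ for the standard normal density in any dimension.

**Lemma 6.1.** *Let $\mathcal F\subset\mathcal H$ be $\sigma$-fields, and let $U_1,\dots,U_J$ be random vectors with $E|U_j|^2\le K$. Assume that, for every $j\ge0$, the family $(U_i)_{i>j+m}$ is independent of $\mathcal H\vee\sigma(U_{1:j})$. Let $Y_j=U_j+\sigma n_j$, where the $n_j$ are independent standard normal vectors, independent of $\mathcal H\vee\sigma(U)$.*

*Put $N=\lceil10^8\exp(10^4mK/\sigma^2)\rceil$. For a real $\eta\in L^1(\mathcal H)$ and $0\le l\le J$, let*
$$D=E[\eta\mid\mathcal F,Y_{1:J}]-E[\eta\mid\mathcal F,Y_{1:l}],\qquad s=\lfloor l/(mN)\rfloor .$$
*Then*
$$E|D|^{1/2}\le2^{1-s}\|\eta\|_1^{1/2},\qquad \|D\|_2\le3\cdot2^{-2s/7}\|\eta\|_4 .\tag{8}$$

*Proof.* Rescale so that $\sigma=1$, and extend $U$ by zeros. Group the variables into consecutive blocks $\bar U_i,\bar n_i,\bar Y_i$ of length $m$, so that $E|\bar U_i|^2\le mK$. Put
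$$\mathcal H_i=\mathcal H\vee\sigma(\bar U_{1:i},\bar n_{1:i}),\qquad \mathcal F_i=\mathcal F\vee\sigma(\bar Y_{1:i}).$$
The blocks with index greater than $i$ are jointly independent of $\mathcal H_{i-1}$.

*Step 1: erasing one block.* Let $\Lambda_i=\varphi(\bar Y_i)/\varphi(\bar n_i)$. Given $\mathcal H_{i-1}$ and $\bar U_i$, this variable has mean $1$ and second moment $\exp|\bar U_i|^2$. We claim that
$$\theta\in L^1(\mathcal H_{i-1}),\quad E[\theta\mid\mathcal F_{i-1}]=0\quad\Longrightarrow\quad E[\Lambda_i\theta\mid\mathcal F_\infty]=0.\tag{9}$$
Let $\psi_0$ be bounded and $\mathcal F_{i-1}$-measurable, and let $\psi$ be a bounded function. Integrating out $\bar n_i$ gives
$$E[\Lambda_i\theta\psi_0\,\psi(\bar Y_i,\bar Y_{>i})]=\int E[\theta\psi_0\,\psi(y,\bar Y_{>i})]\,\varphi(y)\,dy .$$
The integrand vanishes, because $\bar Y_{>i}$ is independent of $\mathcal H_{i-1}$ and $E[\theta\psi_0]=0$. This proves (9).

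*Step 2: averaging over the erased block.* For any $t$ and any $\eta\in L^1(\mathcal H_t)$, write $\hat\eta_j=E[\eta\mid\mathcal F_j]$ and define
$$\zeta=\frac1N\sum_{i=t+1}^{t+N}(1-\Lambda_i)(\eta-\hat\eta_{i-1})\ \in L^1(\mathcal H_{t+N}).$$
By (9),
$$E[\eta-\zeta\mid\mathcal F_\infty]=\frac1N\sum_{i=t+1}^{t+N}\hat\eta_{i-1},\quad\text{which is }\mathcal F_{t+N}\text{-measurable}.\tag{10}$$
Let $a=E[|\eta|\mid\mathcal F_t]$ and $a'=E[|\zeta|\mid\mathcal F_{t+N}]$. We show that
$$E[\sqrt{a'}\mid\mathcal F_t]\le\tfrac12\sqrt a.\tag{11}$$

Since $E[|1-\Lambda_i|\mid\mathcal H_{i-1}]\le2$, we have $E[a'\mid\mathcal F_t]\le4a$. The event
$$\mathcal A=\Big\{\max_{t\le j<t+N}|\hat\eta_j|>64a\Big\}\in\mathcal F_{t+N}$$
has conditional probability at most $1/64$ given $\mathcal F_t$, by Doob's inequality. The Cauchy-Schwarz inequality therefore gives $E[1_{\mathcal A}\sqrt{a'}\mid\mathcal F_t]\le\sqrt a/4$.

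Outside $\mathcal A$, the variable $\zeta$ equals
$$\zeta'=\frac1N\sum_{i=t+1}^{t+N}(1-\Lambda_i)c_i,\qquad c_i=\eta-\hat\eta_{i-1}1\{|\hat\eta_{i-1}|\le64a\}.$$
Each $c_i$ is $\mathcal H_{i-1}$-measurable and is bounded in absolute value by the $\mathcal H_t$-measurable variable $b=|\eta|+64a$. Split the $i$th term according to the event $\mathcal E_i=\{|\bar U_i|^2\le10^4mK\}$.

The variables $(1-\Lambda_i)c_i1_{\mathcal E_i}$ are martingale differences for $(\mathcal H_i)$, with conditional variances at most $b^2e^{10^4mK}$. Given $\mathcal H_t$, their average thus has mean absolute value at most $10^{-4}b$.

For $i\ge t+2$, the block $\bar U_i$ is independent of $\mathcal H_t$, so $P(\mathcal E_i^c\mid\mathcal H_t)\le10^{-4}$. The remaining terms thus contribute at most $2b(N^{-1}+10^{-4})$. Altogether,
$$E[|\zeta'|\mid\mathcal F_t]\le4\cdot10^{-4}\cdot65a\le a/16 .$$
By Jensen's inequality, $E[1_{\mathcal A^c}\sqrt{a'}\mid\mathcal F_t]\le\sqrt a/4$. This proves (11).

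*Step 3: iteration.* Apply Step 2 successively at $t=0,N,\dots,(s-1)N$, starting from the given $\eta$. We obtain $\eta_s\in L^1(\mathcal H_{sN})$ such that $a_s=E[|\eta_s|\mid\mathcal F_{sN}]$ satisfies $E\sqrt{a_s}\le2^{-s}\|\eta\|_1^{1/2}$.

By (10), replacing $\eta$ by $\eta_s$ does not change $D$. Hence $E[|D|\mid\mathcal F_{sN}]\le2a_s$, which gives the first inequality in (8). The second follows from Hölder's inequality $ED^2\le(E|D|^{1/2})^{4/7}(ED^4)^{3/7}$ and the bound $\|D\|_4\le2\|\eta\|_4$. ∎

Since $m$-dependence is symmetric in time, the lemma can be used in either direction. For a vector $\eta$ we apply it to each coordinate.

### 6.1 Proof of Theorem 3.1

Rescale so that $\sigma=1$. For $t>L$, let
$$D_t(y)=E[\varphi(y-u_t)\mid\xi_{1:t-1}]-E[\varphi(y-u_t)\mid\xi_{t-L+1:t-1}].$$
This is the difference between the two conditional densities of $\xi_t$. Replacing the transition kernels one at a time gives
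$$\mathrm{TV}(\mathsf P_k,\mathsf P_k^L)\le\frac12\sum_{L<t\le k}\int E|D_t(y)|\,dy .$$

Apply Lemma 6.1 to the sequence $u_{t-1},\dots,u_1$, with $\mathcal H=\sigma(u_t)$, trivial $\mathcal F$, $l=L-1$, and $\eta=e^{-|y-u_t|^2/2}\in[0,1]$. It gives $E|D_t(y)|\le(2\pi)^{-d/2}2^{1-s}$. Splitting the integral at $|y|=\varrho$, we get
$$\frac12\int E|D_t(y)|\,dy\le2^{-s}\varrho^d+P(|\xi_t|>\varrho)\le2^{-s}\varrho^d+(K+d)\varrho^{-2}.$$
For $\varrho=2^{s/(d+2)}$ the right side equals $(1+d+K)2^{-2s/(d+2)}$. The upper bound follows, since $s\ge L/(mN)-1$ and $(d+2)mN\le\ell$.

For the converse, let $b_1,\dots,b_{L+1}$ be fair signs conditioned to have a prescribed product, and let $p$ be a unit vector. Put $u_j=\sqrt K\,b_ip$ on the $i$th block of $\lceil m/2\rceil$ consecutive times, and $u_j=0$ after the last of these blocks. Any $L$ of the signs are independent and fair, and any $m$ consecutive times contain a full block of the tiling. Hence both values of the product give members of $\mathcal U(m,K)$, and they have the same $L$-windows.

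Each sign can be decoded from its block with error probability at most $e^{-mK/(4\sigma^2)}$. Under the stated condition on $L$, the product is decoded with error probability at most $1/4$. The two noise laws are thus at distance at least $1/2$. They have the same Markov approximation, so one of them is at distance at least $1/4$ from it. ∎

### 6.2 Proof of Corollary 3.2

The square root of the optimal error is the $L^2$ distance from $x_k$ to the functions of $z_{1:k}$. Replacing $x_k$ by $x_k1\{|x_k|\le\varrho\}$ changes it by at most $\sqrt a/\varrho$ under either law.

For the truncated state we may restrict to estimators bounded by $\varrho$, so the loss lies in $[0,4\varrho^2]$. The two optimal errors then differ by at most $4\varrho^2\varepsilon_{k,L}$. Hence
$$\Big|\sqrt{M_k}-\sqrt{M_k^L}\Big|\le2\sqrt a/\varrho+2\varrho\sqrt{\varepsilon_{k,L}} .$$
Take $\varrho=(a/\varepsilon_{k,L})^{1/4}$. ∎

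### 6.3 Proof of Theorem 3.3

Let $J^L$ be the sum of $\Sigma_0^{-1}$ and $D_1,\dots,D_k$, each placed in the coordinates of $X_k$ to which it belongs. Recursion (7) is block elimination in $J^L+\mu I$. Therefore $\Pi_k$ is the lower right block of $(J^L+\mu I)^{-1}$. We estimate $J(X_k)-J^L$.

Fix a direction $\alpha=(\alpha_0,\dots,\alpha_k)$. Moving $X_k$ in this direction with $z_{1:k}$ fixed moves $\xi_j$ with velocity
$$a_j=\big(\alpha_j-f_j'(x_{j-1})\alpha_{j-1},\ -h_j'(x_j)\alpha_j\big),\qquad |a_j|\le\bar a_j:=C(|\alpha_{j-1}|+|\alpha_j|).$$
Differentiating the Gaussian convolution gives, for $j\le t$,
$$s_{t,j}:=\nabla_{\xi_j}\ln p(\xi_t\mid\xi_{1:t-1})=-\sigma^{-1}\big(E[n_j\mid\xi_{1:t}]-E[n_j\mid\xi_{1:t-1}]\big).$$
Define $s^L_{t,j}$ in the same way from the window $\xi_{t-L+1:t}$, with $s^L_{t,j}=0$ outside the window. Put
$$g_t=\sum_{j\le t}a_j^Ts_{t,j},\qquad g_t^L=\sum_{j\le t}a_j^Ts^L_{t,j}.$$

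Each term of $g_t$ has mean zero given $(x_0,\xi_{1:t-1})$. For $j<t$ this is the tower property. For $j=t$, the first part of $a_t$ is determined by the past, and its second part does not involve the measurement coordinates of $n_t$. So the $g_t$ are martingale differences, and
$$\alpha^T\big(J(X_k)-J^L\big)\alpha=\sum_{t\le k}\big(Eg_t^2-E^L(g_t^L)^2\big).\tag{12}$$

Apply Lemma 6.1 to $\eta=n_j$. Used forward from time $j$, with the earlier observations and $\xi_j$ included in $\mathcal F$, it gives
$$\|s_{t,j}\|_2+\|s^L_{t,j}\|_2\le C\rho^{t-j}.$$
Used backward from time $j$, with $\mathcal F$ generated by $\xi_{j:t}$ or by $\xi_{j:t-1}$, it gives $\|s_{t,j}-s^L_{t,j}\|_2\le C\rho^{L-(t-j)}$ for $t-j<L$. Hence, for all $j\le t$,
$$\|s_{t,j}-s^L_{t,j}\|_2\le C\rho^{\max(t-j,\,L/2)}.$$
Young's convolution inequality now yields
$$\sum_t\big(\|g_t\|_2^2+\|g^L_t\|_2^2\big)\le C|\alpha|^2,\qquad\sum_t\|g_t-g_t^L\|_2^2\le CL^2\rho^L|\alpha|^2 .$$
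Thus replacing $Eg_t^2$ by $E(g_t^L)^2$ in (12) changes the sum by at most $CL\rho^{L/2}|\alpha|^2$.

It remains to compare $E$ with $E^L$. Each $s^L_{t,j}$ is a function of one window, so its fourth moment is at most $C$ under both laws. By the Cauchy-Schwarz inequality and Theorem 3.1,
$$\big|E(g_t^L)^2-E^L(g_t^L)^2\big|\le C\Big(\sum_{t-L<j\le t}\bar a_j\Big)^2\sqrt{\varepsilon_{k,L}} .$$
These terms sum to at most $CL^2\sqrt{\varepsilon_{k,L}}\,|\alpha|^2$. After enlarging $C$ and $\rho$, we obtain the operator norm bound $\|J(X_k)-J^L\|\le\mu$. Therefore
$$J(X_k)\le J^L+\mu I\le J(X_k)+2\mu I,$$
and both inequalities of the theorem follow by inversion.

For (3), the $a_j$ are deterministic. Then $g_t^L$ is a function of one window, so the change of measure costs nothing and the factor $\sqrt k$ disappears. Also, the covariance matrix of $(x_0,\xi_{1:k})$ is banded with bounded entries, and $A$ is stable. Hence $\operatorname{Cov}(e_{0:k})\le CI$. The Van Trees inequality for the estimator $\hat x_{0:k}+Ee_{0:k}$ gives $J(X_k)^{-1}\le CI$. ∎

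### 6.4 Proof of Theorem 3.4

Write the solution of (4) as $(e^\circ,y^\circ)+(e^u,y^u)$. The first part is driven by $x_0$ and $Bn$, and the second by $u$. They are independent, and their fourth moments are bounded uniformly in time. Since $HFA^r=0$, the vector $y_j$ depends only on $\xi_{j-r:j}$, together with $x_0$ when $j\le r$.

Let
$$V(\lambda)=\begin{pmatrix}I-\lambda^{-1}F\\-H\end{pmatrix},\qquad W=\begin{pmatrix}G\\I-HG\end{pmatrix}.$$
For $|\lambda|=1$, the transfer function of (4) is a square matrix sending $\xi$ to $(e,y)$. By (5), its inverse is $(V(\lambda)\ \ W)$. Note that $\mathcal R(\lambda)=(V(\lambda)\ \ B)$.

**Part (a).** For every $y\in\mathbb C^q$, the rank condition gives $e$ and $n$ with $Bn=V(\lambda)e+Wy$. So the transfer function from $n$ to $y^\circ$ is onto at every point of the unit circle. By continuity, the stationary version of $y^\circ$ has spectral density at least $cI$. That version differs from ours only in the covariance of $e_0^\circ$, which is at most $C\Sigma_0$. Consequently,
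$$\operatorname{Cov}(y^\circ_{1:k})\ge cI\qquad\text{for all }k.\tag{13}$$

Since $M_k$ is bounded and $\delta_k(L)=0$ for $k\le L$, we may assume $k>L\ge4r$. Put $h=\lfloor L/2\rfloor$ and $\bar e=e_k-A^he_{k-h}$. Then $\bar e$ is a linear function of $\xi_{k-h+1:k}$, and $\|e_k-\bar e\|_2\le C\rho^L$.

Let $n'$ be an independent standard normal vector. Adding it to $\bar e$ does not change conditional means given the observations. By (13), for all vectors $a,b$,
$$\operatorname{Var}\big(a^T(\bar e^\circ+n')+b^Ty^\circ_{1:k}\big)\ge|a|^2+\big(\sqrt c\,|b|-C|a|\big)_+^2\ge\sigma_0^2|b|^2,$$
where $\sigma_0>0$ does not depend on $k$ or $L$. We may therefore subtract $\sigma_0^2I$ from the $y$ block of this Gaussian covariance and still have a covariance matrix. Adding back the part driven by $u$ gives a representation in law
$$(\bar e+n',\ y_{1:k})\ \overset{d}{=}\ (\eta,\ U_{1:k}+\sigma_0\tilde n_{1:k}),$$
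where $\tilde n$ is standard white Gaussian noise, independent of $(\eta,U)$. The fourth moments of $\eta$ and $U_j$ are uniformly bounded.

Associate the times $[j-r,j]$ with $U_j$, and the times $[k-h+1,k]$ with $\eta$. Two families of these variables are independent if all times of one exceed all times of the other by more than $m$. For the parts driven by $u$, this is $m$-dependence. For the Gaussian parts, it holds because the subtraction left all off-diagonal covariances unchanged.

Lemma 6.1 thus applies to $U_{k-h},\dots,U_1$ with range $m+r$. Here $\mathcal H$ is generated by $\eta$ and $(U_j,\tilde n_j)_{j>k-h}$, and $\mathcal F$ by the observations after time $k-h$. Taking $l=L-h-r$ gives
$$\big\|E[\bar e\mid y_{1:k}]-E[\bar e\mid y_{k-L+r+1:k}]\big\|_2\le C\rho^L .$$
So $M_k$ is within $C\rho^L$ of $E|\bar e-E[\bar e\mid y_{k-L+r+1:k}]|^2$. This quantity depends only on the law of $\xi_{k-L+1:k}$, which proves the bound on $\delta_k(L)$. The same argument applies to every finite stretch of the stationary solution, and martingale convergence gives the claim for $M_\infty$.

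**Part (b).** Choose $\gamma=(\gamma_1,\gamma_2)\ne0$ with $\gamma^*\mathcal R(\lambda)=0$, taking $\gamma$ real if $\lambda=\pm1$. Put $\theta=\gamma_1-H^T\gamma_2$ and $\kappa=W^T\gamma$. Then $\kappa\ne0$, because $(V(\lambda)\ \ W)$ is invertible. Since $\gamma^*B=0$ and $\gamma_1^*F=\lambda\theta^*$, multiplying (5) by $\gamma^*$ gives
$$\kappa^*y_j^\circ=\lambda\theta^*e^\circ_{j-1}-\theta^*e^\circ_j.\tag{14}$$
Let $\kappa_j=\operatorname{Re}(\lambda^j\kappa)$. Telescoping (14) shows that
$$\Gamma_k:=\sum_{j=1}^k\kappa_j^Ty_j^\circ=\operatorname{Re}\big(\theta^*x_0-\lambda^{-k}\theta^*e_k^\circ\big).$$
This is a centered Gaussian variable whose variance is bounded in $k$.

There is $c_0>0$ such that $\max(|\kappa_j|,|\kappa_{j+1}|)\ge c_0$ for all $j$. This is clear for $\lambda=\pm1$. Otherwise it follows because the real linear map $\zeta\mapsto(\operatorname{Re}\zeta,\operatorname{Re}\lambda\zeta)$ is injective. Call $j$ *active* if $|\kappa_j|\ge c_0$.

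Let $b_j$ be independent fair signs at active times, and let $b_j=1$ at other times. Put $\bar b_j=b_1\cdots b_j$ and $\tau_j=\tau_0\bar b_j$. We compare three choices of $\tau_0$: the constant $+1$, the constant $-1$, and an independent fair sign. Fix a unit vector $p\in\mathbb R^r$, and define $u$ through (5) by prescribing
$$y^u_j=\Delta\,\frac{1-b_j}{2}\,\frac{\kappa_j}{|\kappa_j|^2},\qquad e^u_j=\Delta\,\tau_j\,p\;1\{j\ge L+2\},$$
with $y_j^u=0$ at inactive times. Choose $\Delta>0$, independently of $L$, so that $|u_j|^2\le K$.

Each $u_j$ is a function of $(\tau_{j-1},\tau_j)$. One of any two consecutive times is active, so $\tau_{j+2}$ is fair and independent of $\tau_{0:j}$. Hence $u$ is two-dependent.

A window beginning at time $1$ or $2$ involves only the $b_j$. A later window involves only $\tau_2,\tau_3,\dots$, whose joint law does not depend on $\tau_0$. The three noises therefore have the same $L$-windows.

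Denote their errors by $M_k^+$, $M_k^-$ and $M_k^0$. The observations $y$ do not involve $\tau_0$, and $e_k=e_k^\circ+\Delta\tau_0\bar b_kp$ for $k\ge L+2$. Expanding the squares gives
$$M_k^0-\tfrac12(M_k^++M_k^-)=\Delta^2\,\big\|E[\bar b_k\mid y_{1:k}]\big\|_2^2 .$$
On the other hand,
$$\cos\Big(\frac\pi\Delta\sum_{j\le k}\kappa_j^Ty_j\Big)=\bar b_k\cos(\pi\Gamma_k/\Delta).$$
The left side is a function of $y_{1:k}$ bounded by one. Hence
$$\big\|E[\bar b_k\mid y_{1:k}]\big\|_2\ge E\cos(\pi\Gamma_k/\Delta)=\exp\Big(-\frac{\pi^2\operatorname{Var}\Gamma_k}{2\Delta^2}\Big)\ge c .$$
So $M_k^0$ exceeds at least one of $M_k^+$ and $M_k^-$ by a constant independent of $k$ and $L$.

**Part (c).** Now $\lambda=1$, the vectors $\theta,\kappa$ are real, and time runs over $\mathbb Z$. Let $\tau_j$ and $\omega_j^1,\dots,\omega_j^L$ be independent fair signs, and put $b_j=\tau_{j-1}\tau_j$. We compare two models for a further sign $\omega_j^0$.

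- In model I, the $\omega_j^0$ are new independent fair signs.
- In model II, $\omega_j^0=\tau_j\prod_{i=1}^L\omega^i_{j-i}$.

Encode $(\omega^0_j,\dots,\omega_j^L)$ bijectively by an integer in $\{1,\dots,2^{L+1}\}$. Independently at each time, let $\nu_j$ equal this integer with probability $2^{-4(L+1)}$, and let it equal $0$ otherwise. Then $E\nu_j^4\le1$. For $s\in\{-1,0,1\}$, define a stationary $u$ through (5) by
$$y_j^u=\Delta\Big(\frac{1-b_j}2+2\nu_j\Big)\frac{\kappa}{|\kappa|^2},\qquad e_j^u=s\Delta\tau_jp .$$
Choose $\Delta>0$, independently of $L$, so that $E|u_j|^4\le K^2$.

Each $u_j$ is a function of $(\tau_{j-1},\tau_j,\nu_j)$, so model I is one-dependent. In model II, variables with index below $j$ affect $(u_i)_{i>j}$ only through $\omega^0_{j+1},\dots,\omega^0_{j+L}$. Each $\omega^0_{j+i}$ contains its own fair factor $\omega_j^i$, which otherwise occurs only in $u_j$. So model II is also one-dependent.

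Within a window of length $L$, each $\omega_j^0$ of model II contains its own factor $\omega_{j-L}^L$ from outside the window. For each $s$, the two models therefore have the same $L$-windows.

Let $\mathcal Y=\sigma(y_j:j\le0)$. The observations do not depend on $s$, so in either model
$$\tfrac12\big(M_\infty|_{s=1}+M_\infty|_{s=-1}\big)-M_\infty|_{s=0}=\Delta^2\big(1-\|E[\tau_0\mid\mathcal Y]\|_2^2\big).\tag{15}$$
In model I, $\tau_0$ is independent of $\mathcal Y$, and the right side equals $\Delta^2$.

In model II, put $\chi_j=\tau_j\exp(\mathrm i\pi\theta^Te_j^\circ/\Delta)$. By (14), for $j<0$,
$$\chi_j\overline{\chi_0}=\exp\Big(\frac{\mathrm i\pi}{\Delta}\sum_{j<t\le0}\kappa^Ty_t\Big),$$
which is $\mathcal Y$-measurable. For a real vector $a$, the ergodic theorem gives
$$\frac1n\sum_{j=-n}^{-1}\chi_j\overline{\chi_0}\,e^{\mathrm ia^Ty_{j-L:j}}\longrightarrow\overline{\chi_0}\;E\big[\chi_0e^{\mathrm ia^Ty_{-L:0}}\big]\qquad\text{almost surely}.$$
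The last expectation is $E[\tau_0\exp(\mathrm ia^Ty^u_{-L:0})]$ times a Gaussian characteristic function, and the latter never vanishes.

The vector $y^u_{-L:0}$ determines $\nu_{-L:0}$. It therefore determines $\tau_0$ whenever all these $\nu_j$ are nonzero, which has positive probability. So $E[\tau_0\mid y^u_{-L:0}]$ is not almost surely zero. By uniqueness of Fourier transforms, the expectation above is nonzero for some $a$.

It follows that $\chi_0$ is $\mathcal Y$-measurable. Hence
$$\|E[\tau_0\mid\mathcal Y]\|_2^2\ge|E\tau_0\chi_0|^2=\exp\big(-\pi^2\operatorname{Var}(\theta^Te_0^\circ)/\Delta^2\big)=:c_1,$$
and $c_1$ does not depend on $L$. Subtracting (15) for the two models shows that, for some $s$, their steady-state errors differ by at least $\Delta^2c_1/2$. ∎

### 6.5 Proof of Theorem 3.6

For $k\ge2$ the observer knows
$$z_k-Fz_{k-1}=w_k+s_k,\qquad s_k=v_k-Fv_{k-1}.$$
We hide a quantized copy of $v_k$ in the low-order digits of $L+1$ consecutive values of this sequence.

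*The message.* Let $(v_k)_{k\in\mathbb Z}$ be independent $N(0,R)$ vectors. Choose a finite cyclic group $\mathbb G$, points $c(g)\in\mathbb R^r$ for $g\in\mathbb G$, and a smooth partition of unity on $\mathbb R^r$ indexed by $\mathbb G$ and constant outside a compact set. Draw labels $g_k$ independently, with the probabilities that the partition assigns at $v_k$. For a sufficiently fine choice, $E|v_k-c(g_k)|^2\le\epsilon/2$.

*The masks.* Let $\phi_k^1,\dots,\phi_k^L$ be new independent uniform elements of $\mathbb G$, and set
$$\phi_k^0=g_k-\sum_{i=1}^L\phi^i_{k-i}.\tag{16}$$
The vector $\phi_k=(\phi_k^0,\dots,\phi_k^L)$ takes $D=|\mathbb G|^{L+1}$ values.

*The embedding.* Divide $\mathbb R/\mathbb Z$ into $D$ equal arcs indexed by these values, and let $\hat\phi(t)$ be the index of the arc containing $t$. Fix $\beta>0$. Convolving the indicators of the arcs with a narrow, smooth, positive kernel gives smooth functions $\chi_\phi>0$ with
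$$\sum_\phi\chi_\phi=1,\qquad\int_0^1\chi_\phi=\frac1D,\qquad\int_0^1\chi_{\hat\phi(t)}(t)\,dt\ge1-\beta .$$
Let $w'\sim N(0,Q)$, let $[\,\cdot\,]_1$ denote the first coordinate, and put
$$\psi_\phi(w,s)=\chi_\phi(\Omega[w+s]_1)+\frac1D-E\,\chi_\phi(\Omega[w'+s]_1).$$
Then $\sum_\phi\psi_\phi=1$ and $E\psi_\phi(w',s)=1/D$.

As $\Omega\to\infty$, the law of $\Omega[w'+s]_1$ modulo one converges to the uniform law in total variation, uniformly in $s$. Fix $\Omega$ so large that every $\psi_\phi$ is bounded below by a positive constant and
$$E\,\psi_{\hat\phi(\Omega[w'+s]_1)}(w',s)\ge1-2\beta\qquad\text{for all }s.\tag{17}$$
Given $(v,g,\phi)$, draw the $w_k$ independently, with density $D\psi_{\phi_k}(\cdot,s_k)$ relative to $N(0,Q)$. The resulting noise is stationary.

*Marginals.* Take any set of $L$ times. For each $k$ in the set, some $k-i$ with $1\le i\le L$ lies outside it. Among the selected vectors, the mask $\phi^i_{k-i}$ enters only $\phi_k^0$. So, given $(v,g)$, the selected $\phi_k$ are independent and uniform. Since $\sum_\phi\psi_\phi=1$, the selected $w_k$ are independent $N(0,Q)$ vectors, independent of $v$. This proves property 1.

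*One-dependence.* The family $(\xi_k)_{k>j}$ is built from $(v_k)_{k\ge j}$, $(\phi_k)_{k>j}$ and new randomness. Variables with index below $j$ enter it only through $\phi^0_{j+1},\dots,\phi^0_{j+L}$. Each $\phi^0_{j+i}$ contains its own uniform summand $\phi_j^i$, which otherwise affects only $\xi_j$. Hence $(\xi_k)_{k>j}$ is independent of $(\xi_k)_{k<j}$.

*Regularity.* Relative to the white Gaussian density, the density of $\xi_{1:k}$ is an average of products of the functions $D\psi_\phi$. The weights of this average are smooth in $v_{1:k}$ and have bounded derivatives. The ratio is therefore smooth, bounded below, and has bounded derivatives. This proves property 2.

*Decoding.* Each $\phi_j$ is uniform and independent of $v$. By (17), for $j\ge2$ the statistic $\hat\phi(\Omega[z_j-Fz_{j-1}]_1)$ equals $\phi_j$ with probability at least $1-2\beta$. For $k\ge L+2$, equation (16) then gives an estimate $\hat g_k$ of $g_k$ that fails with probability at most $2(L+1)\beta$. The estimator $z_k-c(\hat g_k)$ has mean-square error at most
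$$\frac\epsilon2+\Big\||v_k|+\max_g|c(g)|\Big\|_4^2\,\sqrt{2(L+1)\beta}.$$
This is at most $\epsilon$ when $\beta$ is small enough, which proves property 3. ∎
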